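# The Price of Forgetting in Global Optimization of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz optimizers such as LIPO and ECP compare each candidate with all past evaluations. ECPv2 replaces this archive by a few randomly projected points. We prove that no compression scheme of any kind preserves evaluation efficiency in general. First, consider maximizing the minimum of $m$ unknown distance cones over the cube $[-1,1]^d$. With $O(md\log m)$ bits of memory, $m+1$ evaluations suffice. With $m^{1-\delta}$ bits, every randomized algorithm needs $m^{\Omega(d)}$ evaluations, which Pure Random Search matches up to the constant in the exponent. This holds in every sufficiently large dimension, fixed or growing. Second, we construct Lipschitz functions on a convex body that unmodified LIPO and suitably tuned ECP maximize in $n$ evaluations, while every algorithm with $n/\mathrm{poly}(d)$ bits needs $\exp(d^{\Omega(1)})$ evaluations. Both bounds are unconditional and allow unlimited computation.

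## 1 Introduction

Global optimization seeks the maximum of a non-convex black-box function from few evaluations. When the function is Lipschitz, each evaluation rules out a ball around the evaluated point. The method of Piyavskii (1972), LIPO (Malherbe and Vayatis 2017) and ECP (Fourati et al. 2025a) save evaluations by avoiding all these balls. They therefore store the whole history.

ECPv2 (Fourati et al. 2025b) aims to remove this cost. It keeps only the worst few points, stores them in projected form, and retains the regret rate $n^{-1/d}$. However, Pure Random Search (PRS) attains that rate without consulting the past at all. The archive is meant to help on functions where one can do much better than PRS. The central question is thus left open: **can a small summary of the past deliver the savings of the full archive?**

We show that it cannot, however the summary is computed.

### Contributions

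1. **A memory threshold on the cube (Theorem 1).** We study minima of $m$ distance cones, which are the functions that the acceptance rule itself uses as surrogates. Their evaluation complexity jumps from at most $m+1$ to $m^{\Theta(d)}$ when memory falls from $O(md\log m)$ to $m^{1-\delta}$ bits.

2. **The archive of LIPO and ECP cannot be compressed (Theorem 2).** On some problems the acceptance rule, with uniform proposals and no knowledge of the instance, is exponentially more efficient than every algorithm with substantially less memory.

3. **A common tool (Lemma 1).** Both results follow from a layered search game in which each layer doubles the work of an algorithm with little memory.

## 2 Related Work

Bachoc, Cesari and Gerchinovitz (2021) characterize the instance-dependent cost of certified Lipschitz optimization with unrestricted memory. For noisy Lipschitz bandits, Zhu and Huang (2025) obtain near-optimal regret with logarithmic memory. Lyu and Huang (2026) show that memory does affect the minimax regret once the number of batches is also limited. Our algorithms are fully adaptive and see exact values.

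Memory lower bounds are best developed for convex problems, following a question of Woodworth and Srebro (2019). Marsden et al. (2022) and Menart, Nikolov and Shamir (2026) prove polynomial trade-offs for convex minimization. For convex feasibility, Blanchard (2024) and Yu and Blanchard (2026) prove superpolynomial ones. The latter show that, at high accuracy $\epsilon$, $d^{1+\delta}\ln(1/\epsilon)$ bits force $(d\ln(1/\epsilon))^{\tilde\Omega(d^{(1-\delta)/8})}$ calls to an adaptive separation oracle. Such results must stop near quadratic memory, which suffices for cutting planes. Theorem 1 concerns a non-convex class. It applies to arbitrarily large memory, uses a fixed objective, and has the optimal exponent $\Theta(d)$.

Separations are also known for tailor-made problems, both between one and two stored search points (see the survey of Doerr 2018) and through pebbling with random oracles (Dwork, Naor and Wee 2005). Our aim is a separation for a natural function class, and one for an existing general-purpose optimizer.

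Our proof of Lemma 1 borrows two ideas. The union bound over memory states within a time window goes back to Borodin and Cook (1982). Multiplying the loss across nested layers follows Blanchard (2024). The oracle resembles the trial-and-error model of Bei, Chen and Zhang (2013).

## 3 Global Optimization with Bounded Memory

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior. All norms are Euclidean.

**Assumption 1.** The objective $f:\mathcal X\to\mathbb R$ is $1$-Lipschitz.

The algorithm may know the constant. Its regret after evaluating $x_1,\dots,x_n$ is
$$\mathcal R(n)=\max_{\mathcal X}f-\max_{i\le n}f(x_i).$$

**Definition 1 ($M$-bit algorithm).** Between calls, the algorithm keeps a state in $\{0,1\}^M$. The next query is a function of the state. The next state is a function of the state and the exact answer. Both functions are arbitrary, and may also depend on the round number and on an infinite read-only random string.

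In particular, a random projection matrix is stored for free. PRS is a $0$-bit algorithm.

**Proposition 1 (Malherbe and Vayatis 2017).** With probability at least $1-\xi$, PRS has $\mathcal R(n)\le\operatorname{diam}(\mathcal X)\,(\ln(1/\xi)/n)^{1/d}$.

## 4 Background

LIPO and ECP draw uniform proposals and evaluate the first $x$ satisfying
$$\min_{i\le t}\big(f(x_i)+\varepsilon_t\|x-x_i\|\big)\ \ge\ \max_{i\le t}f(x_i).\tag{1}$$
LIPO takes $\varepsilon_t=1$. ECP starts from $\varepsilon_1$ and multiplies the slope by $\tau>1$ after each evaluation. It can also raise the slope within a round, but only after more than $C$ proposals. ECPv2 restricts the minimum in (1) to the worst few points and measures distances after a random projection.

The left side of (1) suggests a class of objectives for which a memory of $m$ sites loses nothing.

**Definition 2 (Envelopes).** A *cone* is a function $x\mapsto a+\|x-c\|$. The class $\mathcal E_m$ consists of all minima of at most $m$ cones, restricted to $[-1,1]^d$, where $a$ and the coordinates of $c$ lie in $\frac1m\mathbb Z\cap[-m,m]$.

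Maximizing an envelope means finding the point farthest from $m$ unknown, additively weighted sites. The sites may lie outside the cube.

## 5 The Layered Search Game

Let $\Omega$ be a finite set in which each element $h$ has a set $\Gamma(h)$ of $b\ge8$ *cells*. Write $\Gamma(Q)=\bigcup_{h\in Q}\Gamma(h)$.

**Definition 3.** $\Omega$ is an *$(S,\gamma)$-expander* if $|\Gamma(Q)|\ge(1-\gamma)b|Q|$ for all $Q\subseteq\Omega$ with $|Q|\le S$.

The game has $2D$ layers. In each layer, each cell is independently *marked* with probability $1-e^{-12/b}$. Let $\Omega_i$ be the set of elements with no marked cell in layers $1,\dots,i$, so that $\Omega_0=\Omega$. The elements of $\Omega_{2D}$ are *solutions*.

The player knows $\Omega$ and $\Gamma$ but not the marks. A *probe* of $h$ returns the marks of $\Gamma(h)$ layer by layer, and stops after the first layer in which one of these cells is marked.

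**Lemma 1 (Cost of forgetting).** Let $\Omega$ be an $(S,\gamma)$-expander with $\gamma\le1/8$ and $4(M+3D)\le S\le2^D$. An $M$-bit algorithm making at most $2^D$ probes will probe a solution with probability at most $2^{1-D}$.

**Lemma 2 (Existence).** If $\Omega$ is a $(2,\gamma)$-expander and $|\Omega|\ge e^{24D}$, then a solution exists with probability at least $\frac12e^{-48\gamma D}$.

The proofs are in Appendix A. The reason behind Lemma 1 is that layer $i$ can be read only through elements of $\Omega_{i-1}$. An algorithm that cannot store many such elements must keep finding them again.

## 6 Embedding the Game in the Cube

For a word $h\in\mathbb Z_q^\ell$, let its cells be the pairs $(I,h_I)$, where $I$ ranges over the $t$-element subsets of $[\ell]$. We need a very large expander that is cut out by few constraints.

**Lemma 3 (Locally defined expanders).** Fix $\beta\in(0,1)$ and put $\gamma=\beta^2/400$. Let $t$ be large in terms of $\beta$, let $\ell$ be large in terms of $\beta$ and $t$, and let $q\ge\ell^{4/\beta}$. One can declare some cells *forbidden* so that the set $\Omega$ of words with no forbidden cell is a $(\lfloor q^{(1-\beta)t}\rfloor,\gamma)$-expander with $|\Omega|\ge q^{\gamma\ell}$.

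**Lemma 4 (Embedding).** There is an absolute constant $K_0$ with the following property. Let $\Omega$ be as in Lemma 3, $d\in\{2\ell+1,2\ell+2\}$, $q\ge\max(d,D)$ and $m\ge\max(q^{K_0},2(\ell q)^t)$. There are a map $h:[-1,1]^d\to\Omega$ and, for each marking, a function $f\in\mathcal E_m$ such that:

- (a) $f(x)$ and the cones attaining it are determined by $x$ and a probe of $h(x)$;
- (b) if a solution exists and $h(x)$ is not one, then $f(x)<\max f-1/m$.

Both lemmas are proved in Appendix B.

## 7 Steering the Acceptance Rule

We next arrange for rule (1) to win the game. The domain is a long cone whose base has a sharp corner for each element and each stage of the game. Thin extra dimensions make the corners of earlier stages far more likely to be proposed. An evaluation at a corner then excludes the later corners of all elements that share its marked cell.

**Lemma 5 (Steering).** There is an absolute constant $K_1$ with the following property. Let $D$ be large, $|\Omega|=\lceil e^{24D}\rceil$, $b=D^3$ and $w\le2^{2D}$. Let $\Gamma(h)=\{(j,g_j(h)):j\le b\}$ for maps $g_j:\Omega\to[w]$. There is a convex body $\mathcal X$ of dimension $d\le D^{K_1}$ on which every marking with between $1$ and $D$ solutions defines a $1$-Lipschitz function $f$ such that:

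- (a) Each $x$ is assigned at most five elements of $\Omega$, independently of the marking. If none is a solution, their probes determine $f(x)$, and $f(x)\le\max f-D^{-K_1}\operatorname{diam}(\mathcal X)$.
- (b) LIPO evaluates an exact maximizer within $n=D^{K_1}w$ calls, with probability at least $0.99$. So does ECP with $\varepsilon_1=1$, $\tau\le1+\frac1{nd}$ and $C\ge\exp(D^{K_1})$.

The proof is in Appendix C.

## 8 Memory Lower Bounds

**Theorem 1 (Memory threshold).** For every $\delta\in(0,1)$ there are $c,K>0$ such that the following hold for all $d\ge K$ and $m\ge d^K$.

1. An $O(md\log m)$-bit algorithm has $\mathcal R(m+1)\le1/m$ almost surely on every $f\in\mathcal E_m$.
2. For every algorithm with at most $m^{1-\delta}$ bits, there is $f\in\mathcal E_m$ on which $\mathcal R(\lfloor m^{cd}\rfloor)>1/m$ with probability at least $1-m^{-cd/2}$.

**Theorem 2 (The archive cannot be compressed).** There is an absolute constant $K$ with the following property. For all large $D$ and all integers $M\in[D,2^{D-5}]$, there are a convex body $\mathcal X$ of dimension $d\le D^K$ and a family $\mathcal F$ of $1$-Lipschitz functions on it such that, with $n=D^KM$:

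1. On every $f\in\mathcal F$, LIPO has $\mathcal R(n)=0$ with probability at least $0.99$. So does ECP with $\varepsilon_1=1$, $\tau=1+\frac1{nd}$ and $C\ge\exp(D^K)$.
2. For every $M$-bit algorithm, there is $f\in\mathcal F$ on which $\mathcal R(2^{D-3})\ge D^{-K}\operatorname{diam}(\mathcal X)$ with probability at least $1-2^{-D/2}$.

Appendix D derives both theorems from the lemmas.

| Objectives | Method | Memory | Evaluations |
|---|---|---|---|
| $\mathcal E_m$ | Store every cone | $O(md\log m)$ bits | at most $m+1$ |
| $\mathcal E_m$ | Any | $m^{1-\delta}$ bits | $m^{\Omega(d)}$ |
| $\mathcal E_m$ | PRS | none | $m^{O(d)}$ |
| $\mathcal F$ | LIPO, ECP | full archive | at most $n$ |
| $\mathcal F$ | Any | $n/D^K$ bits | $2^{\Omega(D)}$ |

*Table 1: Evaluations needed to reach the accuracies in Theorems 1 and 2.*

**Discussion.** By Proposition 1, PRS reaches regret $1/m$ within $m^{2d}$ evaluations with high probability. So Theorem 1 is tight up to the constant in the exponent. For fixed $d$, it also locates the memory threshold between $m^{1-\delta}$ and $O(m\log m)$. The lower bound persists if every call reveals the active cone.

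ECPv2 with $m$ retained points, projected dimension $d'$ and $B$-bit numbers is an $O(md'B)$-bit algorithm. Theorem 2 shows that it cannot match ECP in general unless $md'B\ge n/\mathrm{poly}(d)$. The same conclusion applies to every other selection rule or sketch. This is consistent with the regret bound of Fourati et al. (2025b), whose rate PRS also attains.

Both theorems are worst-case statements about evaluations, and their efficient algorithms may use exponential time. In Theorem 2 the body is purpose-built and very thin, $K$ is large, and the patience $C$ is far above its practical default.

## 9 Conclusion

The worst-case rate $n^{-1/d}$ needs no memory, but the large savings available on structured Lipschitz functions can need memory almost linear in the number of evaluations. For envelopes, anything polynomially smaller leaves an optimizer within a constant power of random search. Whether LIPO itself exhibits such a separation on the cube remains open.

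## References

- Bachoc, F.; Cesari, T.; Gerchinovitz, S. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
- Bei, X.; Chen, N.; Zhang, S. 2013. On the complexity of trial and error. *STOC*.
- Blanchard, M. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.
- Borodin, A.; Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*
- Capalbo, M.; Reingold, O.; Vadhan, S.; Wigderson, A. 2002. Randomness conductors and constant-degree lossless expanders. *STOC*.
- Doerr, C. 2018. Complexity theory for discrete black-box optimization heuristics. arXiv:1801.02037.
- Dwork, C.; Naor, M.; Wee, H. 2005. Pebbling and proofs of work. *CRYPTO*.
- Fourati, F.; Kharrat, S.; Aggarwal, V.; Alouini, M.-S. 2025a. Every call is precious. arXiv:2502.04290.
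- Fourati, F.; Alouini, M.-S.; Aggarwal, V. 2025b. ECPv2: Fast, efficient, and scalable global optimization of Lipschitz functions. arXiv:2511.16575.
- Johnson, W.; Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Lyu, Z.; Huang, Z. 2026. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
- Malherbe, C.; Vayatis, N. 2017. Global optimization of Lipschitz functions. *ICML*.
- Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G. 2022. Efficient convex optimization requires superlinear memory. *COLT*.
- Menart, M.; Nikolov, A.; Shamir, O. 2026. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.
- Piyavskii, S. 1972. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*
- Sipser, M.; Spielman, D. 1996. Expander codes. *IEEE Trans. Inf. Theory*.
- Woodworth, B.; Srebro, N. 2019. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*.
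- Yu, J.; Blanchard, M. 2026. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
- Zhu, X.; Huang, Z. 2025. Lipschitz bandits in optimal space. *ICLR*.

## Appendix A: The Layered Search Game

### Proof of Lemma 1

Fix the random string and put $s=\lfloor S/4\rfloor\ge M+3D$.

**One window.** Fix a layer $i\le D$, a round and a memory state, and start the algorithm from that state in that round. Let $Q$ list the first $2s$ distinct elements of $\Omega_{i-1}$ that it probes, or all of them if there are fewer. We claim that
$$\mathbb P\big(|Q\cap\Omega_i|\ge s\big)\le4^{-s}.\tag{2}$$

Condition on all layers except $i$. A probe outside $\Omega_{i-1}$ does not depend on layer $i$. A probe of $h\in\Omega_{i-1}$ depends on it only through $\Gamma(h)$.

Call $h\in Q$ *fresh* if at least $b/2$ of its cells belong to no earlier member of $Q$. Each other member contributes more than $b/2$ to $b|Q|-|\Gamma(Q)|$, which is at most $bs/4$. So fewer than $s/2$ members are not fresh.

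Given the past, a fresh member lies in $\Omega_i$ with probability at most $e^{-6}$. At least $s/2$ of them do so with probability at most $2^{2s}e^{-3s}\le4^{-s}$. This proves (2).

There are at most $D\,2^{D+M}$ choices of layer, round and state. Hence, with probability at least $1-2^{-D}$, we have $|Q\cap\Omega_i|<s$ for all of them. This includes the states reached in the actual run. Call this event $E$.

**Doubling.** Call a time interval *$i$-rich* if it contains probes of $s$ distinct elements of $\Omega_i$. On $E$, an $i$-rich interval with $1\le i\le D$ contains more than $2s$ distinct elements of $\Omega_{i-1}$. Cutting it just after the $s$-th gives two disjoint $(i-1)$-rich intervals. By induction, a $D$-rich interval has length at least $2^Ds$. So on $E$ the whole run probes fewer than $s$ distinct elements of $\Omega_D$.

**The remaining layers.** Now condition only on layers $1,\dots,D$. Let $Q$ list the first $s-1$ distinct elements of $\Omega_D$ that are probed, or all of them if there are fewer. As each is probed, reveal the later marks of its cells, one cell at a time.

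Call $h\in\Omega$ *exposed* once $\lfloor b/2\rfloor$ of its cells have been revealed. At that moment at least $b/2$ of its cells are unrevealed, so $h$ is a solution with conditional probability at most $e^{-6D}$.

Fewer than $S$ elements are ever exposed. Indeed, a set $H$ of $S$ exposed elements would have
$$|\Gamma(H)|\le|\Gamma(Q)|+S\lceil b/2\rceil\le \tfrac14bS+\tfrac12(b+1)S<\tfrac78bS.$$
So some exposed element is a solution with probability at most $Se^{-6D}\le2^{-D}$. On $E$, every probed solution is exposed. The lemma follows. ∎

### Proof of Lemma 2

Let $N$ count the solutions. Each element is a solution with probability $e^{-24D}$, so $\mathbb EN\ge1$. Two distinct elements share at most $2\gamma b$ cells. Therefore $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2e^{48\gamma D}$. Now apply $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎

## Appendix B: The Construction on the Cube

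### Proof of Lemma 3

We use the existence of bounded-degree unique-neighbor expanders (Sipser and Spielman 1996; Capalbo et al. 2002), in the following form. For each $\gamma>0$ there are $t_0,\delta_0>0$ such that, for all large $\ell$, there is a family of at most $\gamma\ell$ subsets of $[\ell]$, called *checks*, with two properties. Each check has size at most $t_0$. Every non-empty set of fewer than $\delta_0\ell$ coordinates meets some check in exactly one point.

Let $\mathcal C\subseteq\mathbb Z_q^\ell$ consist of the words that sum to zero on every check. Then $|\mathcal C|\ge q^{(1-\gamma)\ell}$, and distinct codewords differ in at least $\delta_0\ell$ places. Take $t\ge t_0$ with
$$(1-\delta_0)^t\le\gamma^2,\qquad e^{-\beta^2t/8}\le\gamma/4.$$
Here $b=\binom\ell t$, and distinct codewords share at most $\gamma^2b$ cells. Put $S=\lfloor q^{(1-\beta)t}\rfloor$.

Forbid every cell that contains a violated check. Allow each remaining cell independently with probability $q^{-(1-3\gamma)\ell/b}$, and forbid the rest. Then $\Omega\subseteq\mathcal C$ and $\mathbb E|\Omega|\ge q^{2\gamma\ell}$. Since $|\Omega|\le q^\ell$,
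$$\mathbb P(|\Omega|\ge q^{\gamma\ell})\ge q^{-\ell}.\tag{3}$$

**Minimal obstructions.** Call $Q\subseteq\mathcal C$ *bad* if $s=|Q|\le S$ and $Q$ is inclusion-minimal subject to $|\Gamma(Q)|<(1-\gamma)b|Q|$. A bad set has three properties.

- Its size is $s>2/\gamma$, because $bs-|\Gamma(Q)|\le\binom s2\gamma^2b$.
- By minimality, $|\Gamma(Q)|\ge(1-\gamma)b(s-1)\ge(1-2\gamma)bs$. Hence $\mathbb P(Q\subseteq\Omega)\le q^{-(1-5\gamma)\ell s}$.
- By minimality, each member shares more than $\gamma b$ of its cells with other members.

**Counting bad sets.** Order $Q$ at random. Call a cell of $h$ *old* if it belongs to an earlier word. Each shared cell is old with probability at least $1/2$. So with probability at least $1/3$, at least a quarter of the shared cells of $h$ are old. Consequently, in some order, at least $s/3$ words have more than $\gamma b/4$ old cells. Call these words *cheap*.

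For a cheap word, we greedily choose $j_0=\lceil\beta\ell/(4t)\rceil$ old cells, each covering at least $(1-\beta/2)t$ coordinates not covered before. This is possible for the following reason. Before each choice, at most $\beta\ell/4$ coordinates are covered. By Hoeffding's inequality for sampling without replacement, at most a fraction $e^{-\beta^2t/8}\le\gamma/4$ of all $t$-sets contain more than $\beta t/2$ of them.

An old cell is specified by its coordinate set and an earlier word. This gives at most $\ell^tS\le q^{(1-3\beta/4)t}$ possibilities. Given its predecessors, a cheap word therefore has at most
$$q^{j_0(1-3\beta/4)t}\;q^{\ell-j_0(1-\beta/2)t}\le q^{\ell-\beta^2\ell/16}$$
possible values. Since $\beta^2/48\ge8\gamma$, there are at most $2^sq^{(1-8\gamma)\ell s}$ bad sets of size $s$.

The probability that $\Omega$ contains a bad set is thus at most $\sum_{s>2/\gamma}2^sq^{-3\gamma\ell s}<q^{-\ell}$. Comparison with (3) finishes the proof. ∎

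### Proof of Lemma 4

Write $x=(z,y)$, where $y$ consists of $y_1,\dots,y_\ell\in\mathbb R^2$ and, if $d$ is even, a spare coordinate $y_0$. Represent $u\in\mathbb Z_q$ by $\zeta_u=(\cos\frac{2\pi u}q,\sin\frac{2\pi u}q)$. Represent a word $h$ by $p_h=(\zeta_{h_1},\dots,\zeta_{h_\ell})$, with $y_0=0$. Put $\kappa=1/(100D)$. We first define linear and quadratic *pieces* in $y$, and then turn them into cones.

**Cell pieces.** The *level* of a cell is $0$ if it is forbidden. Otherwise it is the first layer in which the cell is marked, or $2D+1$ if there is none. The cell $(I,u)$ receives the piece
$$q^2\sum_{i\in I}\big(1-\langle y_i,\zeta_{u_i}\rangle\big)-1+\frac{\operatorname{level}(I,u)}{2D+1}.$$
At $p_h$ this equals $-1+\operatorname{level}(I,u)/(2D+1)$ if $h_I=u$, and is at least $7$ otherwise. It is $q^2\sqrt t$-Lipschitz, and at least $-tq^2-1$ on the cube.

**Frame pieces.** Define $\sigma$ by $6\sqrt{\ell\sigma}\,q^2\sqrt t=\kappa$, and put $\Lambda=3tq^2/\sigma$. Let $n_u$ be the outer unit normals of the polygon $\operatorname{conv}\{\zeta_u\}$. The frame pieces are
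$$\Lambda(\|y\|^2-\ell),\qquad\Lambda\big(\cos(\pi/q)-\langle y_i,n_u\rangle\big),\qquad\pm\Lambda y_0 .$$
They do not depend on the marking. There are at most $m$ pieces in total.

Suppose that every frame piece is at least $-3tq^2$ at $y$. Then each $y_i'=y_i/(1+2\sigma)$ lies in the polygon, $|y_0|\le\sigma$, and $\sum_i(1-\|y_i'\|^2)\le6\ell\sigma$. Writing $y_i'=\sum_u\lambda_u\zeta_u$ as a convex combination gives $\sum_u\lambda_u\|\zeta_u-y_i'\|^2=1-\|y_i'\|^2$. Choosing the nearest vertex for each $i$ yields a word $h$ with
$$\|y-p_h\|\le6\sqrt{\ell\sigma}.\tag{4}$$
In that case every cell piece at $y$ is within $\kappa$ of its value at $p_h$.

**From pieces to cones.** Add $\kappa\|y\|^2/(3d)$ to a piece $P$, and write the result as $\lambda\|y-y_P\|^2+a_P$ with $\lambda>0$. For $\theta>0$ put $Z=1/(2\theta\lambda)$, and take the cone with apex $(-Z,y_P)$ and offset $\theta a_P-Z$.

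All of $\lambda$, $1/\lambda$, $\|y_P\|$ and $|a_P|$ are $q^{O(1)}$ with absolute exponents, because $t,\ell,d,D\le q$. Expanding the square root shows that, on the cube, the cone equals
$$z+\theta\big(\lambda\|y-y_P\|^2+a_P\big)+O(\theta^2q^{O(1)}).$$
Take $\theta$ to be a sufficiently small fixed power of $1/q$, common to all pieces. Round the cone parameters to multiples of $1/m$. For $K_0$ large, they lie in $[-m,m]$, we have $\theta/(4D)>1/m$, and
$$|\mathrm{cone}_P(x)-z-\theta P(y)|\le\theta\kappa.\tag{5}$$
Let $f\in\mathcal E_m$ be the minimum of these cones.

**Part (a).** If some frame piece is below $-3tq^2$, then by (5) only frame cones can be active.

Otherwise take $h$ from (4), and let $i$ be the least level among its cells. Every cell piece other than those of the level-$i$ cells of $h$ exceeds these by at least $1/(2D+1)-2\kappa>2\kappa$. So only frame cones and the cones of the level-$i$ cells of $h$ can be active. If $h\notin\Omega$, then $i=0$ and these cones do not depend on the marking. If $h\in\Omega$, a probe of $h$ identifies them.

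Put $h(x)=h$ in the last case, and let $h(x)$ be any fixed element of $\Omega$ in the others.

**Part (b).** If $h^*$ is a solution, all pieces are non-negative at $p_{h^*}$. So $f(1,p_{h^*})\ge1-\theta\kappa$. If $h(x)$ is not a solution, some piece is at most $-1/(2D+1)+\kappa$ at $y$. Hence
$$\max f-f(x)\ge\theta\Big(\frac1{2D+1}-3\kappa\Big)\ge\frac\theta{4D}>\frac1m.\qquad∎$$

## Appendix C: Proof of Lemma 5

Throughout, $D$ is large and
$$\alpha=D^{-5},\quad L=D^{12},\quad\eta=L^{-3},\quad\nu=L^{-8},\quad A=L^{11},\quad\sigma=L^{-13},\quad\Delta=L^{-15}.$$

### The domain

**Vertices.** A *stage* is a pair consisting of a layer and one of the $b$ maps. Number the $J=2D^4$ stages by increasing layer, and from now on let $g_j$ denote the map of stage $j$. Say that $h$ is *hit* at stage $j$ if its cell under that map is marked in that layer.

The *vertices* are the pairs $v=(h,j)\in\Omega\times[J+2]$. Take orthonormal vectors $e_{j,u}$, $e_h$ and $e_v$. Put $o_v=e_{j,g_j(h)}$ if $j\le J$, and $o_v=e_h$ otherwise. Consider
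$$\tfrac1{10}o_v+40\alpha\sum_{i<j,\ i\le J}e_{i,g_i(h)}+\kappa_ve_v,$$
where $\kappa_v$ makes this a unit vector.

Call distinct vertices *twins* if they have the same $o_v$. Call $(h,j)$ and $(h',j')$ with $j<j'$ *linked* if $j\le J$ and $g_j(h)=g_j(h')$.

By the Johnson–Lindenstrauss lemma (1984), any $N$ unit vectors can be replaced by unit vectors in dimension $O(\alpha^{-2}\log N)$ while changing inner products by at most $\alpha/2$. Since $1600\alpha^2J\le\alpha/2$, we obtain unit vectors $p_v\in\mathbb R^{L-1}$ such that, for $v\ne v'$ and up to an error $\alpha$,
$$\langle p_v,p_{v'}\rangle=\begin{cases}1/100&\text{for twins},\\4\alpha&\text{for linked vertices},\\0&\text{otherwise.}\end{cases}\tag{6}$$

**The cone.** Let $Y$ be the convex hull of the $p_v$ and the ball $B(0,1/100)$. Put
$$X_0=\{(z,y):0\le z\le L,\ y\in(z/L)Y\}\subset\mathbb R^L,\qquad P_v=(L,p_v).$$
Write $y\in Y$ as a convex combination of these generators, with weight $\lambda_v$ on $p_v$. Then
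$$\langle y,p_v\rangle\le\lambda_v+(1-\lambda_v)/50.\tag{7}$$
Also $\|y\|^2\le\max\{1/100,\max_v\langle y,p_v\rangle\}$. With (7), this gives, for $u\le1/2$,
$$\|y\|^2\ge1-u\ \Longrightarrow\ \|y-p_v\|\le3u\ \text{ for some }v.\tag{8}$$

**Thin dimensions.** Define the convex functions
$$\psi_1(y)=\max\Big\{\|y\|,\ \max_{v=(h,j)}\Big(1+\frac j{J+2}\Big)\langle y,p_v\rangle\Big\},\qquad\psi(z,y)=200\Big|\frac zL-0.65\Big|+A\psi_1(y).$$
Then $\psi$ is $3A$-Lipschitz, $0\le\psi\le3A$ on $X_0$, and $\psi_1(p_{(h,j)})=1+j/(J+2)$. With $q=9A^2$ and $\omega=e^{-6A}$, let
$$\mathcal X=\{(x,\xi)\in X_0\times\mathbb R^q:\ \|\xi\|\le\omega(1-\psi(x)/q)\}.$$
This is a convex body of dimension $d=L+q$.

The uniform law on $\mathcal X$ has a marginal $\mu$ on $X_0$ with density proportional to $(1-\psi/q)^q\in[e^{-\psi-1},e^{-\psi}]$. The objective will ignore $\xi$, and dropping $\xi$ decreases distances by at most $2\omega$. We therefore describe points by their $X_0$ component.

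### The objective

Call $v=(h,j)$ *active* if $j$ is the first stage at which $h$ is hit. Put $R_v=\sqrt{2-4\alpha}$ for active $v$, and $R_v=\sqrt{2-12\alpha}$ otherwise.

Say that $v$ *covers* itself, its twins and, if $v$ is active, the vertices linked to it. By (6),
$$\|P_v-P_{v'}\|\le R_v-\alpha/2\ \text{ if $v$ covers $v'$},\qquad\|P_v-P_{v'}\|\ge R_v+\alpha/2\ \text{ otherwise.}\tag{9}$$

Fix a solution $h^*$. Let $v^\circ=(h^*,J+1)$ and $v^*=(h^*,J+2)$, with points $P^\circ$ and $P^*$. Since $h^*$ is never hit, no other vertex covers either of them. Put
$$s(x)=\langle P^\circ-P^*,x-P^*\rangle,\qquad G=\{x\in X_0:s(x)\le\sigma\}.$$
Every generator of $X_0$ other than $P^*$, including the apex, has $s\ge0.9$ and lies within $2L$ of $P^*$. By convexity,
$$\|x-P^*\|\le3L\,s(x)\quad\text{on }X_0.\tag{10}$$

With $r_0=1-\eta/20$, define
$$H(z,y)=\sqrt{(L-z)^2+(r_0-\|y\|)_+^2},\qquad U(x)=\operatorname{dist}(x,G)-\Delta,$$
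$$W(x)=\max\Big\{\tfrac34,\ H(x),\ \max_v\big(R_v-\|x-P_v\|\big)\Big\},\qquad r=\min\{z,W,U\},\qquad f=-r.$$
Then $f$ is $1$-Lipschitz, and it attains its maximum $\Delta$ exactly on $G$.

By (10), $U(x)\ge\|x-P^*\|-\nu$. If $\|y\|\le r_0$, then $\|x-P_v\|^2\ge H(x)^2+(\eta/20)^2$. Therefore
$$\|y\|\le r_0\ \Longrightarrow\ \|x-P_v\|\ge H(x)+10\nu\ \text{ for all }v,\ \text{ and }U(x)\ge H(x).\tag{11}$$
In particular, $r=z\le H$ wherever $z\le L/2$.

### Part (a)

If $\|x-P_v\|\le0.8$, then $\langle y,p_v\rangle\ge0.2$. By (7), at most five vertices satisfy this. Assign their elements of $\Omega$ to $x$.

Suppose that $x$ is farther than $0.8$ from both $P^\circ$ and $P^*$. Then $U(x)\ge W(x)$, as we check term by term.

- We have $U(x)\ge0.8-\nu>3/4$.
- If $\|y\|\le r_0$, then $U\ge H$ by (11). Otherwise $H=L-z<3/4$.
- For $v\notin\{v^\circ,v^*\}$, (9) gives $U(x)\ge R_v-\|x-P_v\|$. The remaining two terms are below $3/4$.

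Hence $f(x)=-\min\{z,W(x)\}\le0=\max f-\Delta$. Only vertices within $0.8$ of $x$ can affect $W(x)$, and probes determine which of them are active. This proves (a).

### Part (b)

We analyze the process whose next point is uniform on the acceptance region (1), with prescribed slopes $\varepsilon_t\in[1,1+2/d]$.

This process covers both algorithms. The set $G$ is always accepted. It contains $X_0\cap B(P^*,\sigma/2)$, so $\mu(G)\ge e^{-4A}$. If $C\ge e^{5A}$, then with probability $1-o(1)$ none of the $n\le2^{3D}$ rounds of ECP needs more than $C$ proposals. Its slopes then stay below $\tau^n\le1+2/d$.

Let $\rho_t=\max\{0,-\max_{i\le t}f(x_i)\}$. Since $2\omega+2L/d<\Delta$, rule (1) has two consequences.

- **(Accept)** A point $x$ is accepted if $f(x)\ge\max_i f(x_i)$, or if $\|x-x_i\|\ge r(x_i)+\Delta$ for all $i$.
- **(Reject)** A point $x$ is rejected if $\|x-x_i\|\le r(x_i)-\rho_t-\Delta$ for some $i$.

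We also use a sampling estimate.

- **(Sample)** If $X_0\cap B(x_0,\Delta)$ is accepted for some $x_0\in X_0$, then $\psi(x_{t+1})\le\psi(x_0)+L^2$, except with probability $2^{-L}$.

Indeed, by convexity this set has at least a fraction $(\Delta/2L)^L$ of the volume of $X_0$. So the failure probability is at most $e^{2-L^2}(2L/\Delta)^L$. We use (Sample) at most twice per round, and assume that it never fails.

**Step 1: the beginning.** Let $\phi(z)=\int_{(z/L)Y}e^{-A\psi_1(y)}dy$, which is non-decreasing. For $z\ge\nu/2$, the region of integration contains $B(0,L^{-9}/200)$. The integral over this ball is at least $e^{-2}A^{-L}\operatorname{vol}Y$. The integral over the rest of $Y$ is at most $e^{-L^2/200}\operatorname{vol}Y$. So $\phi(z)\ge\phi(L)/2$.

With $z_{\min}=e^{-5A}$, it follows that
$$\mu(0.6L\le z\le0.7L)\ge0.999,\qquad\mu(z\le\nu)=\Omega(\nu/L),\qquad\mu(z\le z_{\min})=O(z_{\min}).$$
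We assume that $z_1\in[0.6L,0.7L]$. As $\mu(G)\ge e^{-4A}$, we may also assume that no evaluated point has $z\le z_{\min}$. By (Sample) at $(0.65L,0)$, we have $\|y_1\|\le\nu$.

While $\rho_t>\Delta$, the ball of radius $\Delta$ about the apex is accepted. Hence (Sample) gives
$$\rho_t>\Delta\ \Longrightarrow\ \|y_{t+1}\|\le\nu.\tag{12}$$
While $\rho_t>\nu$, the slab $\{z\le\nu\}$ is accepted, and an evaluation there makes $\rho\le\nu$. This initial phase therefore has expected length $O(L/\nu)$. From now on $\rho_t\le\nu$.

**Step 2: evaluations with $z\le L/2$.** Call such a point *far* if $z\ge(1+24/L)\rho_t$ when it is drawn, and *near* otherwise.

In all later rounds, a far point excludes an open ball of radius at least $(z-\rho_t)/2\ge6z/L$. Any point whose first coordinate is within a factor $1+1/L$ of $z$ lies within $5z/L$ of it, thin coordinates included. So each geometric shell of ratio $1+1/L$ receives at most one far point. There are $O(LA)$ shells between $z_{\min}$ and $L/2$.

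The set $\{z\le(1-1/L)\rho_t\}$ is accepted. It is the image of $\{z\le(1+24/L)\rho_t\}$ under a contraction toward the apex of ratio $1-O(1/L)$, which raises $\psi$ by at most $200$. So a near point lands in it with probability bounded below by an absolute constant. Each such landing multiplies $\rho_t$ by at most $1-1/L$. This can happen only $O(LA)$ times before $\rho_t\le z_{\min}/2$, after which there are no near points. The expected number of near points until then is $O(LA)$.

**Step 3: evaluations with $z>L/2$ lie in tips.** The *tip* of $v$ is $T_v=X_0\cap B(P_v,\eta)$. Put $o=(z_1,0)$ and $u_1=L-z_1\in[0.3L,0.4L]$. By (11), $r(x_1)\ge H(x_1)$. So (Reject) shows that every accepted point has $\|x-o\|\ge H(o)-4\nu$. If $u=L-z\le L/2$, this yields
$$u_1^2+r_0^2-4L\nu\ \le\ (u_1-u)^2+\|y\|^2\ \le\ u_1^2-Lu/10+\|y\|^2.$$
Thus $\|y\|^2\ge1-\eta/5+Lu/10$. It follows that $u\le2\eta/L$, and (8) places $x$ in a tip.

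**Step 4: tips are visited in order.** By the definitions and Part (a), the values on the tips are as follows.

- On $T_v$ with $v\notin\{v^\circ,v^*\}$, we have $R_v-\eta\le r\le R_v$.
- On $T_{v^\circ}$, we have $1\le r=U\le R_{v^\circ}$.
- On $T_{v^*}$, we have $r\le\eta$.

Call a vertex other than $v^*$ *closed* once we have visited the tip of some vertex $v\ne v^*$ that covers it. Until then call it *open*. By (9) and (Reject), the whole tip of a closed vertex is rejected.

The $\Delta$-ball about an open vertex is accepted. To see this, apply (Accept). Earlier tip evaluations satisfy its condition by (9) and the values above. Every other earlier point has $\|y\|\le\nu$ or $z\le L/2$. Either way it has $r\le H$, and (11) applies.

Now apply (Sample) at an open vertex of least stage. Since $A/(J+2)\gg A\eta+L^2$, no tip of a later stage is visited while this vertex is open.

*Claim.* Suppose that $h$ is first hit at stage $j$. Once $(h,j)$ is closed, so is every $(h,j')$ with $j'>j$.

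We use induction on $j$. The visit that closed $(h,j)$ was to a vertex $v$ of stage at most $j$. If its stage were smaller, $v$ would be active and linked to $(h,j)$, and $h$ would be hit earlier. So $v=(h',j)$ with $g_j(h')=g_j(h)$, and $h'$ is hit at stage $j$. At the time of the visit, $v$ was open and all earlier stages were closed. By induction, $h'$ is not hit earlier. Thus $v$ is active and covers every $(h,j')$ with $j'>j$. This proves the claim.

A visit closes all twins, so each stage $j\le J$ receives at most $w$ visits. By the claim, only vertices of solutions are open afterwards. For each solution $h$, the vertex $(h,J+1)$ can be closed only by its own visit. If $h\ne h^*$, that visit also closes $(h,J+2)$. So after at most $Jw+D$ tip visits, a point $\hat x\in T_{v^\circ}$ has been evaluated, and $T_{v^*}$ is the only tip left.

**Step 5: the last tip.** By (12), we now have $\rho_t\le\Delta$. For $x\in T_{v^*}$, expanding the square and using (10) gives
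$$\Big|\,\|x-\hat x\|^2-\|\hat x-P^*\|^2+2s(x)\Big|\le3\eta\|x-P^*\|\le9s(x)/L^2.$$
Apply this to the points of $G\subset T_{v^*}$ and to a point $x\in T_{v^*}$ with $s(x)\ge(1+1/L)\sigma$. We get $\|x-\hat x\|^2\le\operatorname{dist}(\hat x,G)^2-\sigma/L$. Hence
$$\|x-\hat x\|\le\operatorname{dist}(\hat x,G)-\sigma/(4L)\le r(\hat x)-2\Delta,$$
so $x$ is rejected.

All further tip evaluations therefore lie in $G'=\{x\in X_0:s(x)\le(1+1/L)\sigma\}$. By convexity, $G'\subseteq P^*+(1+1/L)(G-P^*)$. By (10), $\psi$ varies by at most $1$ on $G'$. Thus $\mu(G)\ge e^{-3}\mu(G')$, and $G$ is reached after an expected $O(1)$ visits to $G'$.

**Total.** Apply Markov's inequality to the counts in Steps 1, 2 and 5. With probability at least $0.99$, all the assumed events hold and $G$ is reached within $Jw+D+O(L/\nu+LA)$ evaluations. For a large absolute constant $K_1$, this is at most $D^{K_1}w$, and the other bounds in the lemma hold as well. ∎

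## Appendix D: Proofs of the Main Theorems

### Proof of Theorem 1

**Upper bound.** We use standard constraint generation. Keep a list of cones of $f$, with minimum $\hat f\ge f$. Let $\hat x$ maximize $\hat f$ on the cube, or be arbitrary if the list is empty. Evaluate a uniform point $x$ of the cube within distance $1/m$ of $\hat x$.

Definition 2 allows finitely many cones, and for $d\ge2$ two distinct cones agree only on a null set. So almost surely the value $f(x)$ identifies the active cone. If it is new, add it to the list. Otherwise $f(x)=\hat f(x)\ge\max f-1/m$. The second case occurs within $m+1$ calls, and the list takes $O(md\log m)$ bits.

**Lower bound.** Put $\beta=\delta/3$ and $\gamma=\beta^2/400$. Fix $t\ge K_0$ large enough for Lemma 3, and set
$$\ell=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad q=\big\lfloor m^{1/((1+\beta)t)}\big\rfloor,\quad S=\lfloor q^{(1-\beta)t}\rfloor,\quad D=\Big\lfloor\frac{\gamma\ell\ln q}{24}\Big\rfloor.$$
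For $K$ large in terms of $\delta$, we have $q\ge\max(\ell^{4/\beta},d,D)$ and $m\ge\max(q^{K_0},2(\ell q)^t)$. Also $S=\Omega_\delta(m^{1-2\beta})$, and
$$4(m^{1-\delta}+3D)\le S\le2^D.$$
Finally, $2^D\ge m^{cd}$ for some $c=c(\delta)>0$.

Take $\Omega$ from Lemma 3, so that $|\Omega|\ge e^{24D}$, and take $f$ from Lemma 4. An optimizer becomes a player with the same memory and one probe per call. When a solution exists, regret at most $1/m$ requires probing one. By Lemmas 1 and 2, given that a solution exists, this happens within $2^D$ calls with probability at most
$$4\cdot2^{-D}e^{48\gamma D}\le2^{-D/2}\le m^{-cd/2}.$$
Some fixed marking, and hence some fixed $f$, does no better than this average. ∎

### Proof of Theorem 2

Put $S=20M$, $w=D^2S$, $b=D^3$, $\gamma=1/D$ and $|\Omega|=\lceil e^{24D}\rceil$. Choose $g_1,\dots,g_b:\Omega\to[w]$ uniformly at random.

For a set of $s\le S$ elements, reveal its $bs$ cells in turn. Each repeats an earlier one with conditional probability at most $D^{-2}$. So at least $\gamma bs$ repeats occur with probability at most $(e/D)^{D^2s}$. Since $\sum_{s\ge1}|\Omega|^s(e/D)^{D^2s}<1$, we can fix maps for which $\Omega$ is an $(S,\gamma)$-expander.

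Let $\mathcal F$ consist of the functions given by Lemma 5. Part 1 follows from Lemma 5(b), with $K=K_1+3$.

For part 2, the expected number of solutions is at most $2$. By Lemma 2 and Markov's inequality, there are between $1$ and $D$ solutions with probability at least $\frac12e^{-48}-2/D$, which is bounded below for large $D$.

By Lemma 5(a), an $M$-bit optimizer making $2^{D-3}$ calls can be simulated, until a solution is probed, with $M+5$ bits and at most $2^D$ probes. The extra bits record which of the vertices near the current query are active. Since $4(M+5+3D)\le S\le2^D$, Lemma 1 applies.

Conditionally on having between $1$ and $D$ solutions, a solution is therefore probed with probability $O(2^{-D})\le2^{-D/2}$. If none is probed, the regret is at least $D^{-K}\operatorname{diam}(\mathcal X)$. Averaging gives the required $f\in\mathcal F$. ∎
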